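# Relief network prepositioning under correlated demand: an exact conic reformulation with a logarithmic integrality gap

Claude

*Autonomous unpublished manuscript*

**Keywords:** Humanitarian relief network design; Moment-based distributionally robust optimization; Copositive programming; Randomized rounding

## Abstract

Relief supplies must be placed before demand is known, often with only its first two moments as a guide. Zhang and Chen (2023) showed that the resulting distributionally robust location-inventory problem is a mixed-integer copositive program, provided the moment matrix is interior to the completely positive cone. We show that the integrality gap of their program is unbounded. We then give a smaller exact program with no big-M constant. It needs only the weaker assumption that some nonnegative factorization of the moment matrix contains a strictly positive vector. With $n$ demand nodes, its integrality gap is at most $(1+o(1))\ln n$, whatever the number of sites and the costs. No formulation that convexifies the second-stage cost scenario by scenario has a smaller leading constant. The bound comes from a rounding procedure that controls unmet demand for all demand vectors simultaneously. The continuous relaxation is still copositive, so we do not obtain a polynomial-time algorithm for the moment model.

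## 1. Introduction

An agency preparing for an earthquake or an epidemic chooses where to open warehouses and how much to store in each. After the event, it ships the stock to the affected areas. Neighbouring areas tend to be hit together, and past events are too rare to reveal a joint demand distribution. It is therefore natural to plan against the worst nonnegative distribution with a given mean and covariance.

Zhang and Chen (2023) studied this model. Their main result, their Proposition 2, is an exact mixed-integer copositive reformulation. For $m$ sites, $n$ demand nodes and road set $\mathcal E$, it uses a matrix of order $3n+2m+|\mathcal E|+1$.

Two limitations remain. First, the moment matrix must be interior to the completely positive cone, which never holds for the empirical moments of $n$ or fewer observations. Second, exactness at binary points says nothing about the continuous relaxation on which branching relies. Their location variables enter the constraints only through a big-M inequality, and the relaxation can be arbitrarily weak.

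The classical remedy is to bound each shipment by the demand at its destination times the opening variable of its origin. Analysing this remedy is the main difficulty here. Stock is pooled, shipments adapt to demand, and the worst distribution is chosen after the design. A rounded design must therefore protect exponentially many groups of demand nodes at once.

Our contributions are as follows.

1. Under a strictly weaker moment condition (Assumption 1), we give an exact reformulation of order $2n+2m+1$ whose integrality gap is at most $(1+o(1))\ln n$ (Proposition 1).
2. We round any fractional solution with a guarantee that holds for all demand vectors simultaneously (Proposition 2). The logarithmic loss can be confined to the setup cost.
3. We prove that the big-M formulation has an unbounded gap. We also prove that every scenario-wise formulation has worst-case gap at least $\ln n-O(\ln\ln n)$ (Propositions 3 and 4).
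4. Under the same assumption, we extend exactness and a $(1+o(1))\ln|\mathcal E|$ gap to nonnegative transportation costs (Proposition 6). Zhang and Chen left such costs to future work.

As in their basic model, warehouses and roads are uncapacitated and survive the disaster.

Section 2 reviews related work. Section 3 presents the reformulation and the rounding procedure, and Section 4 compares them with benchmarks. Section 5 gives extensions and Section 6 concludes. The proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_j$ for a unit vector. For a nonnegative vector $w$, let $|w|=\sum_j w_j$ and $w(S)=\sum_{j\in S}w_j$. The symbols $\circ$ and $\bullet$ denote the entrywise product and the trace inner product. A quadratic form is *copositive* if it is nonnegative on the nonnegative orthant. A matrix is *completely positive* if it is a finite sum of matrices $\xi\xi^\top$ with $\xi\ge0$.

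## 2. Literature review

### 2.1. Location and inventory decisions under demand uncertainty

Robust prepositioning was studied by Ni et al. (2018), and moment-based network design by Nakao et al. (2017). The linking inequalities we use are standard in deterministic facility location (Balinski, 1965; Cornuéjols et al., 1991). Logarithmic guarantees for set cover and non-metric facility location are classical (Lovász, 1975; Hochbaum, 1982), as is randomized rounding (Raghavan & Thompson, 1987).

Under uncertainty, Adamczyk et al. (2017) obtain a logarithmic ratio for universal stochastic non-metric facility location. Linhares and Swamy (2019) round distributionally robust covering and uncapacitated location problems. Clients in these models do not compete for stock.

El Housni et al. (2021) include first-stage supply. They obtain an $O(\log k/\log\log k)$ ratio for metric costs when at most $k$ clients appear. Foussoul and Goyal (2024) give a polylogarithmic ratio for mean-variance inventory placement on a metric, without setup costs. We know of no earlier logarithmic gap that covers setup costs, pooled stock, arbitrary bipartite networks and correlated demand together.

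Our sampling step is related to the sparsification of submodular sums (Rafiey & Yoshida, 2022; Bao et al., 2026). There the algorithm chooses the sampling probabilities. Here they are dictated by the fractional opening decisions.

### 2.2. Conic reformulations of moment-based models

Building on Burer (2009), Natarajan et al. (2011) expressed worst-case expectations of mixed 0-1 programs as completely positive programs. Zhang and Chen (2023) apply this technique. Related exact reformulations appear in Natarajan and Teo (2017), Hanasusanto and Kuhn (2018), Xu and Burer (2018), and Unluturk et al. (2026). These results represent the worst-case cost. They do not bound the loss from relaxing binary first-stage decisions.

Our exactness proof uses three known ideas. They are moment duality (Isii, 1962), a single quadratic penalty for equality constraints (Kim et al., 2016), and the perturbation of factorizations that contain a positive vector (Dür & Still, 2008; Dickinson, 2010). The main new ingredient is the analysis of the integrality gap.

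## 3. Humanitarian relief network design problem

### 3.1. The model

Let $\mathcal E\subseteq[m]\times[n]$ be the set of roads. Let $\Gamma(S)$ be the set of sites adjacent to a set $S$ of demand nodes. Given stock $y\in\mathbb R^m_+$ and demand $d\in\mathbb R^n_+$, the unmet demand is

$$
g(y,d)=\min_{t\in\mathbb R_+^{\mathcal E}}\Big\{|d|-|t| \;:\; \sum_i t_{ij}\le d_j\ \ \forall j,\quad \sum_j t_{ij}\le y_i\ \ \forall i\Big\}. \tag{1}
$$

By the max-flow min-cut theorem, $g(y,d)=\max_{S\subseteq[n]}\{d(S)-y(\Gamma(S))\}$.

Let $\mathcal F$ be the set of distributions on $\mathbb R^n_+$ with $\mathbb E[\tilde d]=\mu$ and $\mathbb E[\tilde d\tilde d^\top]=\Sigma$. Put

$$
M=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma\end{pmatrix},\qquad L(y)=\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[g(y,\tilde d)].
$$

A *design* is a pair $(y,z)\in\mathbb R_+^m\times\{0,1\}^m$ with $y_i=0$ whenever $z_i=0$. For setup costs $f\ge0$ and holding costs $h>0$, the problem is

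$$
\mathrm{OPT}=\min\{f^\top z+h^\top y+L(y):(y,z)\text{ is a design}\}. \tag{2}
$$

This is model (2) of Zhang and Chen (2023), with their risk parameter absorbed into $f$ and $h$. They describe designs by $y\le Uz$ for a large constant $U$.

**Assumption 1.** There is a vector $\xi_0$ with strictly positive entries such that $M-\xi_0\xi_0^\top$ is completely positive.

Every interior point of the completely positive cone satisfies Assumption 1. So do the empirical moments of any sample, however small, in which one observation is positive at every node. Appendix A.6 shows that $\mathcal F\ne\emptyset$ alone would not suffice.

### 3.2. A conic reformulation

For $z\in\mathbb R_+^m$, let $\hat g(y,z,d)$ be the value of (1) with the additional constraints $t_{ij}\le z_id_j$. These constraints are redundant when $z_i\ge1$, and they shut site $i$ when $z_i=0$. Hence

$$
\hat g(y,z,d)=g(y\circ z,d)\qquad\text{for binary }z. \tag{3}
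$$

For $w\in\mathbb R^n_+$, define

$$
w[i]=\sum_{j:(i,j)\in\mathcal E}w_j,\qquad V(w)=\sum_{i}\min\{y_i,\;z_i\,w[i]\}.
$$

The max-flow min-cut theorem expresses $\hat g$ as the maximum of $|a|-V(a)$ over vectors with $a_j\in\{0,d_j\}$. Since $V$ is concave,

$$
\hat g(y,z,d)=\max_{0\le a\le d}\{|a|-V(a)\}. \tag{4}
$$

We encode (4) by splitting demand as $d=a+b$. Each minimum in $V$ is selected by weights $u_i,x_i\ge0$ that should sum to one. For a symmetric matrix $Q$ of order $n+1$ and a scalar $\beta$, consider the quadratic form

$$
\begin{aligned}
\Phi(\tau,a,b,u,x)={}&\binom{\tau}{a+b}^{\!\top}Q\binom{\tau}{a+b}-\tau\mathbf 1^\top a+\tau y^\top u\\
&+\sum_{(i,j)\in\mathcal E}z_ix_ia_j+\beta\sum_{i}(\tau-u_i-x_i)^2 .
\end{aligned}
$$

It has $2n+2m+1$ variables, and its matrix is affine in $(y,z,Q,\beta)$. Our strengthened conic model is

$$
\begin{aligned}
(\mathrm{SCO})\qquad\inf_{y,z,Q,\beta}\quad& f^\top z+h^\top y+M\bullet Q\\
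\text{s.t.}\quad&\Phi\text{ is copositive},\\
& y\ge0,\quad \beta\ge0,\quad z\in\{0,1\}^m .
\end{aligned}
$$

Let $\mathrm{REL}$ be its value when $z$ ranges over $[0,1]^m$.

**Proposition 1 (Reformulation and integrality gap).** *Suppose Assumption 1 holds.*

*(a) For every $y\ge0$ and binary $z$, the infimum of $M\bullet Q$ over feasible $(Q,\beta)$ equals $L(y\circ z)$. Hence (SCO) has value $\mathrm{OPT}$, and each feasible point gives a design $(y\circ z,z)$ of no greater cost.*

*(b) There is an absolute constant $C$ such that, with $\ell=\max\{8,\ln n\}$ and $R(n)=\ell+C\ell^{2/3}$,*

$$
\mathrm{REL}\le\mathrm{OPT}\le R(n)\,\mathrm{REL}.
$$

The factor $R(n)=(1+o(1))\ln n$ does not depend on $m$, the roads, the costs or the moments.

### 3.3. Rounding the continuous relaxation

Fix $\varepsilon,\eta,\gamma\in(0,1)$ and $\lambda>0$. Set

$$
\Lambda=\ln\!\Big(\frac n\gamma\Big(2+\frac1\eta\ln\frac{n^2}{\eta^3}\Big)\Big),\qquad
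\alpha=\frac{(1+1/\lambda)^2\Lambda}{\varepsilon(1-\eta)^2},\qquad
\nu=\frac{(1+\lambda)^2}{(1-\eta)(1-\varepsilon)}. \tag{5}
$$

**Algorithm 1 (Rounding).** Given $y,z\in\mathbb R^m_+$, treat the sites independently.

1. If $y_iz_i=0$, set $y_i'=z_i'=0$.
2. Otherwise, draw a Poisson variable $X_i$ with mean $\alpha z_i$, and set
$$z_i'=\min\{1,X_i\},\qquad y_i'=\frac{\nu y_iX_i}{\alpha z_i}.$$

**Proposition 2 (Simultaneous rounding).** *Algorithm 1 returns a design with $\mathbb E[z']\le\alpha z$ and $\mathbb E[y']\le\nu y$. With probability at least $1-\gamma$,*

$$
g(y',d)\le\frac{\hat g(y,z,d)}{1-\varepsilon}\qquad\text{for all }d\in\mathbb R^n_+ . \tag{6}
$$

The algorithm uses no demand information, so (6) applies to any ambiguity set. Taking $\lambda=\eta=\varepsilon\le1/2$ gives $\nu=1+O(\varepsilon)$ and $\alpha=O(\varepsilon^{-3}\ln(n/(\varepsilon\gamma)))$. The holding and shortage costs are then almost preserved, and only the setup cost bears the logarithm.

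A union bound over the $2^n$ groups of demand nodes would be too costly. We use the following inequality instead. Write $H(\rho,p)=\rho p/(\rho+p)$ for $\rho>0$ and $p\ge0$.

**Lemma 1.** *Let $J$ be a nonempty finite set, let $A_1,\dots,A_m\subseteq J$, and let $\rho_1,\dots,\rho_m>0$. Let $\zeta_1,\dots,\zeta_m$ be independent real random variables with $\mathbb E[e^{\zeta_i}]\le1$. Then*

$$
\mathbb E\exp\Big(\max_{\pi}\sum_i\zeta_i\,H(\rho_i,\pi(A_i))\Big)\le|J|,
$$

*where $\pi$ ranges over the probability distributions on $J$.*

The whole simplex thus costs no more than a union bound over its vertices. The statement resembles the contraction principle (Ledoux & Talagrand, 1991), but the $\zeta_i$ need not be symmetric or centred. The proof combines Maurey's idea of replacing $\pi$ by a sample (Pisier, 1981) with a fractional moment of a partition function, a device familiar from statistical mechanics.

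Algorithm 1 accepts any feasible point of the relaxation. In particular, one may require the matrix of $\Phi$ to be a positive semidefinite matrix plus a nonnegative one, and solve a single semidefinite program. Conditional on (6), the expected true cost of the rounded design is at most $R(n)$ times the objective value of the point used (Appendix A.4). We do not bound the error of this semidefinite approximation itself.

## 4. Comparison with benchmarks

The comparisons in this section are analytical.

### 4.1. The big-M formulation

In Zhang and Chen's program, the conic part evaluates $L(y)$ and does not involve $z$. Its continuous relaxation therefore has value

$$
\mathrm{REL}_U=\min\{f^\top z+h^\top y+L(y):0\le y\le Uz,\ z\in[0,1]^m\}.
$$

**Proposition 3 (Unbounded gap).** *The ratio $\mathrm{OPT}/\mathrm{REL}_U$ is unbounded already for $m=n=1$ and a fixed interior moment matrix. This holds for every choice of $U$ that keeps an optimal design feasible.*

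Model (SCO) is also smaller. Their Ya'an network has $m=n=12$ and 40 roads, so the matrix order falls from 101 to 49.

### 4.2. Scenario-wise formulations

A *scenario-wise formulation* assigns to each instance a function $G(y,z,d)$ with values in $\mathbb R\cup\{+\infty\}$ such that:

- $G$ is measurable in $d$ and convex in $(y,z)\in\mathbb R^m_+\times[0,1]^m$;
- $G(y,z,d)\le g(y,d)$ for all $d\ge0$ and all designs with $h^\top y\le|\mu|$.

The designs left out of the second condition cost more than opening nothing. The relaxation of the formulation minimizes $f^\top z+h^\top y+\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[G]$.

The relaxation of (SCO) is the case $G=\hat g$ (Appendix A.1). The class also contains the formulation that uses the exact convex envelope in every scenario.

**Proposition 4 (Matching lower bound).** *For every sufficiently large $n$, there is an instance with an interior moment matrix on which every scenario-wise formulation has integrality gap at least $\ln n-4\ln\lceil\ln n\rceil-1$.*

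In particular, the worst-case gap of (SCO) is $(1+o(1))\ln n$.

### 4.3. The sample average model

Suppose $\mathcal F$ is replaced by one explicitly given, finitely supported distribution. The relaxation based on $\hat g$ is then a linear program.

**Corollary 1.** *The sample average version of (2) has a randomized algorithm with expected polynomial running time and expected cost at most $R(n)$ times the optimum, for any number of scenarios.*

Set cover is the case of a single scenario with small setup costs and negligible holding costs. Approximating set cover within $(1-\delta)\ln n$ is NP-hard for every fixed $\delta>0$ (Dinur & Steurer, 2014).

## 5. Extensions

### 5.1. A smaller cone

The variables $u$ and the multiplier $\beta$ can be removed at the price of a factor of two in the gap bound. Define

$$
\Phi'(\tau,a,b,x)=\binom{\tau}{a+b}^{\!\top}Q\binom{\tau}{a+b}-\tau\mathbf 1^\top a+\sum_iy_i(\tau-x_i)^2+2\sum_{(i,j)\in\mathcal E}z_ix_ia_j .
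$$

**Proposition 5.** *Under Assumption 1, replacing $\Phi$ by $\Phi'$ in (SCO) gives an exact reformulation of order $2n+m+1$ with integrality gap at most $2R(n)$.*

### 5.2. Transportation costs

Let a unit shipped on road $(i,j)$ cost $c_{ij}\ge0$. The costs need not be metric. Adding $\sum c_{ij}t_{ij}$ to the objectives that define $g$ and $\hat g$ gives functions $g_c$ and $\hat g_c$.

For $p=(v,v^\dagger,u,r,r^\dagger)$, write $Ap=a_0$ for the system

$$
v_j+v_j^\dagger=1\quad(j\in[n]),\qquad v_j-u_i-r_{ij}+r^\dagger_{ij}=c_{ij}\quad((i,j)\in\mathcal E).
$$

Define

$$
\Phi_c(\tau,d,p)=\binom\tau d^{\!\top}Q\binom\tau d-d^\top v+\tau y^\top u+\sum_{(i,j)\in\mathcal E}z_id_jr_{ij}+\beta\|Ap-\tau a_0\|_2^2 .
$$

**Proposition 6.** *Under Assumption 1, replacing $\Phi$ by $\Phi_c$ in (SCO) gives an exact reformulation of (2) with second-stage cost $g_c$. Its integrality gap is at most $R(|\mathcal E|)$.*

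## 6. Conclusion

Under Assumption 1, the mean-covariance prepositioning problem has an exact mixed-integer copositive formulation with worst-case integrality gap $(1+o(1))\ln n$. It is smaller than the big-M formulation and applies to more moment matrices. Its gap is asymptotically optimal among scenario-wise formulations.

Two questions remain. One is the error made by approximating the copositive cone. The other is hard warehouse capacities, which Algorithm 1 may violate because it concentrates stock at the sites it opens.

## Appendix A. Proofs

### A.1. Proof of Proposition 1(a)

Write $q_Q(d)=\binom1d^{\top}Q\binom1d$.

**Lemma 2.** *Suppose Assumption 1 holds. Let $G$ be continuous on $\mathbb R^n_+$ with $0\le G(d)\le|d|$. Then $\mathcal F\ne\emptyset$ and*

$$
\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[G]=\inf\{M\bullet Q:q_Q\ge G\text{ on }\mathbb R_+^n\}.
$$

*Proof.* Consider a factorization $M=\sum_k\xi_k\xi_k^\top$ into nonnegative vectors, one of which, $\xi_+$, is strictly positive. If another factor $\xi$ has first entry zero, replace the pair by

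$$
\xi_+\cos\varphi-\xi\sin\varphi,\qquad \xi_+\sin\varphi+\xi\cos\varphi .
$$

The sum of outer products is unchanged. For small $\varphi>0$ both vectors are strictly positive. Repeat with the first of them as the new $\xi_+$, until every factor has the form $\tau_k(1,d_k)$ with $\tau_k>0$. The masses $\tau_k^2$ at the points $d_k$ then define a member of $\mathcal F$. In particular, $\mathcal F\neq\emptyset$.

Let $\bar v$ be the supremum. The inequality $\bar v\le\inf$ follows by taking expectations.

For the converse, put $\bar G(\tau,d)=\tau^2G(d/\tau)$ for $\tau>0$, and $\bar G(0,d)=0$. This function is continuous, since $0\le\bar G\le\tau|d|$. Let $\mathcal K$ be the convex cone generated by $(0,-1)$ and by the pairs $(\xi\xi^\top,\bar G(\xi))$ with $\xi\ge0$ and $\|\xi\|_2=1$. The convex hull of these generators is compact and excludes the origin, so $\mathcal K$ is closed.

Fix $v>\bar v$ and suppose $(M,v)\in\mathcal K$. Then $M=\sum_k\xi_k\xi_k^\top$ with $\xi_k\ge0$ and $\sum_k\bar G(\xi_k)\ge v$. Mix this factorization, with weight $1-\delta$, and the one from Assumption 1, with weight $\delta$. Apply the rotations above, starting from $\xi_+=\sqrt\delta\,\xi_0$. The factors $\sqrt{1-\delta}\,\xi_k$ with positive first entry are untouched. Hence the resulting distribution has $\mathbb E[G]\ge(1-\delta)v$, which exceeds $\bar v$ for small $\delta$. This is a contradiction.

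So $(M,v)$ can be strictly separated from $\mathcal K$. That is, there are $Q$ and $s\ge0$ with $\xi^\top Q\xi\ge s\bar G(\xi)$ for all $\xi\ge0$, and $M\bullet Q<sv$. Complete positivity of $M$ rules out $s=0$. Thus $Q/s$ is feasible with value below $v$. ∎

Fix $y\ge0$ and $z\in[0,1]^m$. Suppose $\Phi$ is copositive, and let $0\le a\le d$. Take $\tau=1$ and $b=d-a$. Choose $(u_i,x_i)\in\{(1,0),(0,1)\}$ to select the smaller of $y_i$ and $z_ia[i]$. This gives $q_Q(d)\ge|a|-V(a)$. By (4), $q_Q\ge\hat g(y,z,\cdot)$.

Conversely, suppose $q_Q\ge\hat g(y,z,\cdot)$, and let $\beta>0$. Put $k_i=\min\{y_i,z_ia[i]\}$ and $s_i=u_i+x_i$. On the nonnegative orthant,

$$
y_iu_i+z_ia[i]x_i+\beta(1-s_i)^2\ \ge\ k_is_i+\beta(1-s_i)^2\ \ge\ k_i-\frac{y_i^2}{4\beta}.
$$

Add $\|y\|_2^2/(4\beta)$ to the top-left entry of $Q$. By (4), $\Phi$ is then nonnegative on the orthant at $\tau=1$. By homogeneity and continuity, it is copositive. Letting $\beta\to\infty$ and applying Lemma 2, we get

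$$
\inf_{Q,\beta}\{M\bullet Q:\Phi\text{ copositive}\}=\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[\hat g(y,z,\tilde d)]. \tag{7}
$$

Part (a) follows from (3) and $h^\top(y\circ z)\le h^\top y$. ∎

### A.2. Proof of Lemma 1

Order the indices so that $\rho_1\ge\dots\ge\rho_m$, and put $r_i=\rho_i/(1+\rho_i)$. Fix a positive integer $K$. Let $W_1,\dots,W_{K-1}$ be independent uniform variables on $[0,1]$, independent of $\zeta$.

Let $\mathcal P_i$ be the partition of $[K]$ into intervals that cuts between $k$ and $k+1$ exactly when $W_k\le r_i$. These partitions become coarser as $i$ grows. For a word $\omega\in J^K$, let $C_i(\omega)$ count the blocks of $\mathcal P_i$ that contain a letter from $A_i$. Define

$$
Z_i=\sum_{\omega\in J^K}\exp\Big(\sum_{l\le i}\zeta_lC_l(\omega)\Big),\qquad Z_0=|J|^K .
$$

*Step 1: a fractional moment of $Z_m$.* Condition on $W$ and $\zeta_1,\dots,\zeta_{i-1}$. Consider the probability measure on words proportional to the summands of $Z_{i-1}$. Every block of an earlier partition lies inside one block of $\mathcal P_i$. Under this measure, the subwords on the blocks of $\mathcal P_i$ are therefore independent.

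Let $p_B$ be the probability that block $B$ contains a letter from $A_i$. Then

$$
\frac{Z_i}{Z_{i-1}}=\prod_{B\in\mathcal P_i}\big(1+p_B(e^{\zeta_i}-1)\big).
$$

There are at most $K$ factors, all positive. Pad them with ones and apply the arithmetic-geometric mean inequality:

$$
\Big(\frac{Z_i}{Z_{i-1}}\Big)^{1/K}\le1+\frac{\sum_Bp_B}{K}\,(e^{\zeta_i}-1).
$$

The right side has conditional expectation at most one. Hence $\mathbb E[Z_m^{1/K}]\le|J|$. Put $F_K(\zeta)=K^{-1}\mathbb E_W[\ln Z_m]$. Jensen's inequality gives

$$
\mathbb E[e^{F_K}]\le|J|. \tag{8}
$$

*Step 2: comparison with any $\pi$.* Fix $\zeta$ and $\pi$. Every word satisfies $\sum_i\zeta_iC_i(\omega)\le\ln Z_m$. Average over $W$ and over words with independent letters of law $\pi$:

$$
\sum_i\zeta_i\,\frac{\mathbb E[C_i]}K\le F_K(\zeta).
$$

Put $p=\pi(A_i)$. Let $s_k$ be the probability that no position before $k$ in its $\mathcal P_i$-block carries a letter from $A_i$. Counting the first such letter in each block gives $\mathbb E[C_i]=p\sum_{k\le K}s_k$. Moreover,

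$$
s_1=1,\qquad s_{k+1}=r_i+(1-r_i)(1-p)s_k .
$$

So $s_k\to\rho_i/(\rho_i+p)$, and $\mathbb E[C_i]/K\to H(\rho_i,p)$. Therefore

$$
\sum_i\zeta_iH(\rho_i,\pi(A_i))\le\liminf_{K\to\infty}F_K(\zeta).
$$

The right side does not depend on $\pi$. Fatou's lemma and (8) complete the proof. ∎

### A.3. Proof of Proposition 2

The two expectation bounds are immediate. Sites with $y_iz_i=0$ contribute neither to $V$ nor to $y'$, so we discard them. Put

$$
\rho_i=y_i/z_i,\qquad Y(w)=\sum_{i:\,w[i]>0}y_i'.
$$

We show that, with probability at least $1-\gamma$,

$$
V(w)-\varepsilon|w|\le(1-\varepsilon)Y(w)\qquad\text{for all }w\in\mathbb R^n_+. \tag{9}
$$

This implies (6). Given $d$ and $S$, let $a$ equal $d$ on $S$ and zero elsewhere. Then (4) and (9) give

$$
\hat g(y,z,d)\ge|a|-V(a)\ge(1-\varepsilon)\big(d(S)-y'(\Gamma(S))\big),
$$

and we maximize over $S$.

*Step 1: scales.* The function $V$ is continuous, bounded, nondecreasing, concave and subadditive, with $V(0)=0$. Define

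$$
\theta_j=\max\{\theta\ge0:V(\theta e_j)\ge\varepsilon\theta\}.
$$

By continuity, $V(\theta_je_j)=\varepsilon\theta_j$. For $D$ in the grid $\{(1-\eta)^k:k\in\mathbb Z\}$, let

$$
J_D=\Big\{j:\ \frac{(1-\eta)\eta^2D}{n^2}\le\theta_j\le\frac D\eta\Big\}.
$$

A node with $\theta_j=0$ belongs to no $J_D$. For any other node, the admissible values of $D$ lie in an interval whose endpoints have ratio $n^2/((1-\eta)\eta^3)$. That interval contains at most $2+\eta^{-1}\ln(n^2/\eta^3)$ grid points. Hence $\sum_D|J_D|\le\gamma e^\Lambda$.

*Step 2: the good event.* Put $\zeta_i=\lambda\big(\alpha z_i/(1+\lambda)-X_i\big)$. Since $e^{-\lambda}\le1/(1+\lambda)$,

$$
\mathbb E[e^{\zeta_i}]=\exp\Big(\alpha z_i\Big(\frac\lambda{1+\lambda}-1+e^{-\lambda}\Big)\Big)\le1 .
$$

For each nonempty $J_D$, apply Lemma 1 with the sets $A_i=\{j\in J_D:(i,j)\in\mathcal E\}$ and the parameters $\lambda\rho_i/D$. By Markov's inequality and a union bound, with probability at least $1-\gamma$,

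$$
\sum_i\zeta_i\,H(\lambda\rho_i/D,\ \pi[i])\le\Lambda \tag{10}
$$

for every grid point $D$ and every distribution $\pi$ on $J_D$. Assume this event from now on.

*Step 3: vectors on one scale.* Call $w$ *balanced* if it is supported on $J_D$ for a grid point $D$ with $(1-\eta)D<|w|\le D$. For such $w$, take $\pi=w/|w|$ and $H_i=H(\rho_i,D\pi[i]/\lambda)$.

The function $H$ is homogeneous of degree one. Multiplying (10) by $D/\lambda^2$ therefore gives

$$
\frac\alpha{1+\lambda}\sum_iz_iH_i\le\sum_iX_iH_i+\frac{\Lambda D}{\lambda^2}.
$$

Since $H$ is nondecreasing in both arguments and $D\pi[i]\ge w[i]$,

$$
\frac{\min\{\rho_i,w[i]\}}{1+\lambda}\le H_i\le\rho_i\,\mathbf 1\{w[i]>0\}.
$$

Combining these inequalities with (5) yields

$$
V(w)\le(1-\eta)(1-\varepsilon)Y(w)+\varepsilon(1-\eta)^2D.
$$

Thus every balanced $w$ satisfies

$$
V(w)-(1-\eta)\varepsilon|w|\le(1-\eta)(1-\varepsilon)Y(w). \tag{11}
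$$

*Step 4: arbitrary vectors.* Suppose $w_j>\theta_j$. Setting $w_j$ to zero lowers $V(w)$ by at most $V(w_je_j)<\varepsilon w_j$, and it does not raise $Y(w)$. So it suffices to prove (9) for $w\neq0$ with $w_j\le\theta_j$ for all $j$.

Let $j^*$ maximize $\theta_j$ over the support of $w$, and put $\theta=\theta_{j^*}>0$. Obtain $\bar w$ from $w$ by zeroing the coordinates with $\theta_j<\eta^2\theta/n$. Each such coordinate has $V(w_je_j)\le\varepsilon\theta_j$. Subadditivity then gives $V(\bar w)\ge V(w)-\varepsilon\eta^2\theta$. Define

$$
w^*=(1-\eta)\bar w+\eta\theta e_{j^*}.
$$

We have $\eta\theta\le|w^*|\le n\theta$. Also $\eta^2\theta/n\le\theta_j\le\theta$ on the support of $w^*$. Hence $w^*$ is balanced. By concavity,

$$
\begin{aligned}
V(w^*)-(1-\eta)\varepsilon|w^*|
&\ge(1-\eta)V(w)-\varepsilon\eta^2\theta+\eta\varepsilon\theta-(1-\eta)\varepsilon\big(|w|+\eta\theta\big)\\
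&=(1-\eta)\big(V(w)-\varepsilon|w|\big).
\end{aligned}
$$

The support of $w^*$ lies in that of $w$, so $Y(w^*)\le Y(w)$. Applying (11) to $w^*$ proves (9). ∎

### A.4. Proofs of Proposition 1(b) and Corollary 1

Part (a) gives $\mathrm{REL}\le\mathrm{OPT}$. For the other inequality, put $\sigma=\ell^{-1/3}\le1/2$ and choose

$$
\lambda=1/\sigma,\qquad\varepsilon=1-\sigma,\qquad\eta=\gamma=\sigma .
$$

Then $\Lambda\le\ell+O(\ln\ell)$, and

$$
\alpha=\frac{(1+\sigma)^2\Lambda}{(1-\sigma)^3},\qquad\nu=\frac{(1+\sigma)^2\ell}{1-\sigma},\qquad\frac1{1-\varepsilon}=\ell^{1/3}.
$$

For a suitable absolute constant $C$, the numbers $\alpha/(1-\gamma)$, $\nu/(1-\gamma)$ and $1/(1-\varepsilon)$ are all at most $R(n)$.

Round any feasible point $(y,z,Q,\beta)$ of the relaxation. Conditional on (6), the expected first-stage cost is at most $(\alpha f^\top z+\nu h^\top y)/(1-\gamma)$. On the same event, (7) gives $L(y')\le M\bullet Q/(1-\varepsilon)$. So the conditional expected total cost is at most $R(n)$ times the objective value of the point. Some design costs no more than this expectation, which proves (b).

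For Corollary 1, solve the linear relaxation. Repeat Algorithm 1 until the inequality in (6) holds at every listed scenario, which is checked by maximum-flow computations. Each trial succeeds with probability at least $1-\gamma\ge1/2$. The same conditional bound applies to the accepted design. ∎

### A.5. Proofs of Propositions 3 and 4

*Proposition 3.* Take one road, $\mu=1$, $\Sigma=2$ and $f=1/2$, and let $h\to0$. The $2\times2$ matrix $M$ is positive definite with positive entries, so it is interior.

The exponential distribution belongs to $\mathcal F$, and $(d-y)^+\le d^2/(4y)$. Hence $e^{-y}\le L(y)\le1/(2y)$ for $y>0$. Opening nothing costs 1, so

$$
1/2\le\mathrm{OPT}\le1/2+\sqrt{2h}.
$$

For $h<1/8$, every optimal design opens the site and has $e^{-y}\le\sqrt{2h}$. Every admissible $U$ therefore tends to infinity as $h\to0$.

Now fix $y>0$. For small $h$, the choice $z=y/U$ is feasible in the relaxation. It costs at most $y/(2U)+hy+1/(2y)$, which tends to $1/(2y)$. Since $y$ is arbitrary, $\mathrm{REL}_U\to0$. ∎

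*Proposition 4.* We start from the standard random construction for set cover. Put

$$
q=\lceil\ln n\rceil,\qquad k=\lfloor q(\ln n-4\ln q)\rfloor\le q^2 .
$$

Take $q^3$ sites, and join each demand node to an independent, uniformly random set of $q^2$ sites. For large $n$, a given node misses a fixed set of $k$ sites with probability

$$
\prod_{l=0}^{k-1}\Big(1-\frac{q^2}{q^3-l}\Big)\ge\Big(1-\frac1{q-1}\Big)^k\ge e^{-k/(q-2)}\ge\frac{e^{-3}q^4}n .
$$

The probability that some $k$ sites cover all nodes is thus at most $2^{q^3}\exp(-e^{-3}q^4)<1$. Fix a network with no such cover, and delete its isolated sites.

Let $M_0$ be the moment matrix of the uniform distribution on $e_1,\dots,e_n$. Let $M_1$ be any interior moment matrix. For $0<\delta\le1/2$, the matrix $M=(1-\delta)M_0+\delta M_1$ is interior and has $\mu_j\ge1/(2n)$. Give every site the setup cost $f_0=1/(2nq^3)$ and the holding cost $\delta f_0$.

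A design that leaves a node uncovered costs at least $1/(2n)=f_0q^3$. Any other design opens at least $k+1$ sites. Hence

$$
\mathrm{OPT}\ge f_0\,q\,(\ln n-4\ln q).
$$

Consider the fractional point $y=z=q^{-2}\mathbf 1$. Given $d$, let $j$ maximize $d_j$. Open one uniformly chosen neighbour of $j$, and open each non-neighbour with probability $q^{-2}$. Store one unit at each open site. This random design has mean $(y,z)$, and its holding cost is at most $|\mu|$. It serves at least $\min\{1,d_j\}$ units. By convexity,

$$
G(y,z,d)\le\max\{|d|-1,\ |d|-d_j\}\le\sqrt{(|d|-1)^2}+\sqrt{|d|^2-\|d\|_2^2}.
$$

The last step uses $(|d|-d_j)^2\le|d|^2-|d|d_j\le|d|^2-\|d\|_2^2$.

Both radicands are quadratics in $d$ that vanish at every unit vector. Their expectations are determined by $M$ and are $O(\delta)$. By Jensen's inequality, the relaxation has value at most $(1+\delta)f_0q+O(\sqrt\delta)$, uniformly in $G$. A sufficiently small $\delta$ gives the claim. ∎

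### A.6. Assumption 1 cannot be replaced by nonemptiness

Let $n=6$ and

$$
d(s)=\big((s+2)(s+1),\ (s+1)s,\ s(s-1),\ (s-1)(s-2),\ 2+s,\ 2-s\big).
$$

Let $\mathbb P_0$ be the law of $d(s)$ when $s=-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Let $M$ be its moment matrix.

We first show that $\mathcal F=\{\mathbb P_0\}$. An affine relation that holds under $\mathbb P_0$ has zero second moment, so it holds under every $\mathbb P\in\mathcal F$. Thus demand under $\mathbb P$ is the expanded form of $d(s)$, with $s^2$ replaced by a random variable $r$.

Nonnegativity gives $-2\le s\le2$. It also places $r$ on or above the chords of $s^2$ between consecutive integers. Hence $r\ge s^2$, with equality only at integers. Since $M$ fixes $\mathbb E[r]=\mathbb E[s^2]=1$, equality holds almost surely. Then $M$ fixes the first four moments of $s$, and these determine a law on five points.

Give each node its own site, and take $y=(12,12,12,12,2,12)$. At the five integer points, $g(y,d(s))=s^+$. So $L(y)=1/4$.

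Let $M'$ be the moment matrix obtained from $s=\pm1$ with equal probabilities. Then $M=M'+3ww^\top$, where $w=(0,1,1,1,1,0,0)$. Any $Q$ with $q_Q\ge g(y,\cdot)$ is copositive, so $M\bullet Q\ge M'\bullet Q\ge1/2$. The identity in Proposition 1(a) therefore fails for this $M$.

### A.7. Proofs of Propositions 5 and 6

*Proposition 5.* Put $k_i=z_ia[i]$ and

$$
\psi_i(a)=\min_{x_i\ge0}\{y_i(1-x_i)^2+2k_ix_i\}.
$$

This equals $2k_i-k_i^2/y_i$ if $k_i<y_i$, and $y_i$ otherwise. Hence $\min\{y_i,k_i\}\le\psi_i(a)\le\min\{y_i,2k_i\}$.

The form $\Phi'$ is copositive exactly when $q_Q$ dominates the continuous function

$$
G'(d)=\max_{0\le a\le d}\Big\{|a|-\sum_i\psi_i(a)\Big\}.
$$

By (4),

$$
\hat g(y,2z,d)\le G'(d)\le\hat g(y,z,d).
$$

For binary $z$, both bounds equal $g(y\circ z,d)$, and Lemma 2 gives exactness. For fractional $z$, apply the argument of Appendix A.4 to $(y,2z)$. ∎

*Proposition 6.* Linear programming duality gives

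$$
\hat g_c(y,z,d)=\max\Big\{d^\top v-y^\top u-\sum_{(i,j)\in\mathcal E}z_id_jr_{ij}\ :\ p\ge0,\ Ap=a_0\Big\}. \tag{12}
$$

The restriction $v\ge0$ loses nothing, because $c\ge0$. The dual of $g_c$ is the same program with $r=0$. The function $\hat g_c$ is continuous in $d$ and lies in $[0,|d|]$. For binary $z$, it equals $g_c(y\circ z,d)$.

*Exactness.* Copositivity of $\Phi_c$ implies $q_Q\ge\hat g_c$ by (12). Conversely, suppose $q_Q\ge\hat g_c$. For $p\ge0$, put $\Delta=\|Ap-a_0\|_2$. By Hoffman's (1952) error bound, the distance from $p$ to the nonempty polyhedron $\{p'\ge0:Ap'=a_0\}$ is at most a constant times $\Delta$.

Hence there is $C'$, independent of $p$ and $d$, such that the objective of (12) at $p$ exceeds $\hat g_c$ by at most

$$
C'(1+\|d\|_2)\Delta\le\beta\Delta^2+\frac{C'^2}{2\beta}\big(1+\|d\|_2^2\big).
$$

Adding $C'^2I/(2\beta)$ to $Q$ therefore makes $\Phi_c$ copositive. Letting $\beta\to\infty$ and using Lemma 2 gives the analogue of (7). Exactness follows.

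*Gap.* Build an auxiliary network on the same sites, with one demand node for each road $(k,j)$. Join this node to the sites $\{i:(i,j)\in\mathcal E,\ c_{ij}\le c_{kj}\}$. Run Algorithm 1 with $n$ replaced by $|\mathcal E|$. With probability at least $1-\gamma$, inequality (9) holds on the auxiliary network. Assume that it does.

Fix $d$, and let $(v,u^*)$ be dual optimal for $g_c(y',d)$. For $s\ge0$ and each $j$, consider the set $\{i:(i,j)\in\mathcal E,\ c_{ij}<v_j-s\}$. If it is nonempty, it is the neighbourhood of an auxiliary node $(k,j)$, and we put weight $d_j$ on one such node. Call the resulting vector $w^s$. Then

$$
w^s[i]=\sum_{j:(i,j)\in\mathcal E}d_j\mathbf 1\{v_j-c_{ij}>s\},\qquad|w^s|\le\sum_jd_j\mathbf 1\{v_j>s\}.
$$

Dual feasibility gives $w^s[i]=0$ for $s\ge u_i^*$. Integrating (9) over $s$ therefore yields

$$
\int_0^\infty V(w^s)\,ds\le\varepsilon\,d^\top v+(1-\varepsilon)\,y'^\top u^*.
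$$

Set $u_i=\inf\{s\ge0:z_iw^s[i]\le y_i\}$ and $r_{ij}=(v_j-c_{ij}-u_i)^+$. With the corresponding slacks, $(v,u,r)$ is feasible in (12). Since $w^s[i]$ is nonincreasing in $s$,

$$
y_iu_i+z_i\sum_{j:(i,j)\in\mathcal E}d_jr_{ij}=\int_0^\infty\min\{y_i,\ z_iw^s[i]\}\,ds.
$$

Summing over $i$, we obtain

$$
\hat g_c(y,z,d)\ge d^\top v-\int_0^\infty V(w^s)\,ds\ge(1-\varepsilon)\,g_c(y',d).
$$

This is the analogue of (6). The argument of Appendix A.4 now gives the bound $R(|\mathcal E|)$. ∎

## References

Adamczyk, M., Grandoni, F., Leonardi, S., & Włodarczyk, M. (2017). When the optimum is also blind: A new perspective on universal optimization. arXiv:1707.01702.

Balinski, M. L. (1965). Integer programming: Methods, uses, computations. *Management Science, 12*, 253–313.

Bao, Z., Cai, D., Chen, X., He, Y., & Zhang, C. (2026). Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777.

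Burer, S. (2009). On the copositive representation of binary and continuous nonconvex quadratic programs. *Mathematical Programming, 120*, 479–495.

Cornuéjols, G., Sridharan, R., & Thizy, J. M. (1991). A comparison of heuristics and relaxations for the capacitated plant location problem. *European Journal of Operational Research, 50*, 280–297.

Dickinson, P. J. C. (2010). An improved characterisation of the interior of the completely positive cone. *Electronic Journal of Linear Algebra, 20*, 723–729.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. *Proceedings of STOC*, 624–633.

Dür, M., & Still, G. (2008). Interior points of the completely positive cone. *Electronic Journal of Linear Algebra, 17*, 48–53.

El Housni, O., Goyal, V., & Shmoys, D. (2021). On the power of static assignment policies for robust facility location problems. *Proceedings of IPCO*. arXiv:2011.04925.

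Foussoul, A., & Goyal, V. (2024). Distributionally robust newsvendor on a metric. arXiv:2410.12134.

Hanasusanto, G. A., & Kuhn, D. (2018). Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research, 66*, 849–869.

Hochbaum, D. S. (1982). Heuristics for the fixed cost median problem. *Mathematical Programming, 22*, 148–162.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards, 49*, 263–265.

Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics, 14*, 185–197.

Kim, S., Kojima, M., & Toh, K.-C. (2016). A Lagrangian–DNN relaxation: A fast method for computing tight lower bounds for a class of quadratic optimization problems. *Mathematical Programming, 156*, 161–187.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

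Linhares, A., & Swamy, C. (2019). Approximation algorithms for distributionally-robust stochastic optimization with black-box distributions. *Proceedings of STOC*.

Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics, 13*, 383–390.

Nakao, H., Shen, S., & Chen, Z. (2017). Network design in scarce data environment using moment-based distributionally robust optimization. *Computers & Operations Research, 88*, 44–57.

Natarajan, K., & Teo, C.-P. (2017). On reduced semidefinite programs for second order moment bounds with applications. *Mathematical Programming, 161*, 487–518.

Natarajan, K., Teo, C.-P., & Zheng, Z. (2011). Mixed 0-1 linear programs under objective uncertainty: A completely positive representation. *Operations Research, 59*, 713–728.

Ni, W., Shu, J., & Song, M. (2018). Location and emergency inventory pre-positioning for disaster response operations: Min-max robust model and a case study of Yushu earthquake. *Production and Operations Management, 27*, 160–183.

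Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rafiey, A., & Yoshida, Y. (2022). Sparsification of decomposable submodular functions. arXiv:2201.07289.

Raghavan, P., & Thompson, C. D. (1987). Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica, 7*, 365–374.

Unluturk, B., Padmanabhan, D., & Natarajan, K. (2026). On completely positive and semidefinite programs for moment bounds on maximum of random quadratics. arXiv:2610.19684.

Xu, G., & Burer, S. (2018). A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. *Computational Optimization and Applications, 70*, 33–59.

Zhang, X., & Chen, D. (2023). Prepositioning network design for humanitarian relief purposes under correlated demand uncertainty. *Computers & Industrial Engineering, 182*, 109365.
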